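# Gradient Flow in Matrix Factorization Has No Implicit Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether gradient flow on a factorized matrix minimizes some fixed function among all matrices that fit the data. Norms and quasi-norms are known to fail, but it has remained open whether another function succeeds. We show that only trivial functions do, without assuming convexity, continuity or measurability. For vanishing initialization, any such function is constant on the nonzero positive semidefinite matrices in the symmetric model, and on the nonzero rank-deficient matrices in the rectangular model. The obstruction persists under random initialization and approximate minimization. For initialization at a fixed multiple of the identity, we treat every depth and every underdetermined sample size of at least two. A function that is minimized for almost every data set must then be constant almost everywhere on the positive definite cone.

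## 1 Introduction

Matrix factorization is a standard model for studying how an optimization algorithm chooses among solutions. One observes linear measurements $y_i=\langle A_i,X^\star\rangle$, writes the unknown matrix as a product of unconstrained factors, and runs gradient flow on the squared error. Many matrices usually fit the data. An *implicit regularizer* is a function $R$, independent of the data, such that the limit of the flow minimizes $R$ among these matrices.

Implicit regularizers are known for mirror descent [6] and diagonal linear networks [17]. Gunasekar et al. [7] conjectured that the nuclear norm is one for matrix factorization with vanishing initialization. They proved this for commuting sensing matrices and initialization along the identity, and the result was extended to greater depths in [2]. For commuting matrices and a fixed initialization size, Wu and Rebeschini [18] identified the regularizer as a combination of the nuclear norm and the von Neumann entropy. Under a restricted isometry property, gradient descent recovers a planted low-rank matrix [10].

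For general measurements, candidates have been eliminated one family at a time. Arora et al. [2] ruled out Schatten quasi-norms and questioned whether standard regularizers can describe the bias. Razin and Cohen [14] gave problems on which all norms and quasi-norms diverge, and proposed rank as an alternative. Li, Luo and Lyu [11] refuted the conjecture of [7] by relating the flow to a greedy low-rank procedure. These results leave open whether some other function works. As the survey [15] notes, no expression for one is known.

The flow is known not to be a mirror flow in general [8, 12]. This does not decide the question, because flows that are not mirror flows can have implicit regularizers [3]. Broader impossibility results exist for other models. Dauber et al. [5] obtained them in stochastic convex optimization. Closest to our work, Vardi and Shamir [16] showed that a single ReLU neuron has only trivial implicit regularizers.

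### 1.1 Our contributions

We answer the question in the negative for matrices of size at least $3\times3$.

For vanishing initialization, we connect any nonzero rank-deficient matrix to any other nonzero matrix by a chain of four sensing problems. In each problem, gradient flow chooses one matrix of the chain although the next also fits the data. A regularizer cannot decrease along such a chain, so it is constant on the nonzero rank-deficient matrices. This holds for both $X=WW^\top$ and $X=UV^\top$. In the setting of the conjecture of [7], we determine all implicit regularizers: they can distinguish the zero matrix from the others, and nothing more.

For a fixed initialization size, we show that the failure is not confined to exceptional data. At every depth, and for every number of measurements $2\le m<n(n+1)/2$, no nontrivial regularizer exists even after an arbitrary null set of problems is discarded. This range of $m$ is sharp.

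Deriving inequalities for $R$ from chosen data sets follows [16], and is the method of revealed preference in economics [9]. Our task is to show that matrix factorization produces enough of these inequalities.

## 2 Background

We write $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Throughout, $3\le n\le n'$ and $d=n(n+1)/2$.

A *problem* is a list $\mathcal D=(A_i,y_i)_{i=1}^m$, with empirical risk

$$f(X)=\frac12\sum_{i=1}^m\big(\langle A_i,X\rangle-y_i\big)^2 .\tag{1}$$

We consider two models of width $k\ge n$.

- In the *symmetric model*, $A_i\in\mathbb S^n$, $W\in\mathbb R^{n\times k}$, and the product is $\pi(W)=WW^\top$. Its range is $\mathcal X=\mathbb S^n_+$.
- In the *rectangular model*, $W$ stacks $U\in\mathbb R^{n\times k}$ on top of $V\in\mathbb R^{n'\times k}$, and $\pi(W)=UV^\top$. Its range is $\mathcal X=\mathbb R^{n\times n'}$.

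An *interpolant* is a matrix $X\in\mathcal X$ with $f(X)=0$. Let $\widehat A=A$ in the symmetric model and $\widehat A=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ in the rectangular model. Up to a constant rescaling of time, gradient flow on $f\circ\pi$ is

$$\dot W=-\widehat{\nabla f(\pi(W))}\,W .\tag{2}$$

**Definition 1 (Selection).** A problem *selects $X$ from $W_0$* if, for all sufficiently small $\varepsilon>0$, the flow (2) started at $\varepsilon W_0$ converges to a point $W_\infty(\varepsilon)$ of zero risk, and $\pi(W_\infty(\varepsilon))\to X$ as $\varepsilon\to0$. It selects $X$ *robustly* if this holds for Lebesgue-almost every $W_0$ and for every $W_0$ of full row rank.

We write $X\rightsquigarrow Y$ if some problem robustly selects $X$ and has $Y$ as an interpolant. This relation is preserved by multiplying both matrices by a positive scalar. It is also preserved by orthogonal changes of basis, using the same change on both sides in the symmetric model.

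## 3 Vanishing initialization

An implicit regularizer must satisfy $R(X)\le R(Y)$ whenever $X\rightsquigarrow Y$. Our first result shows how far these comparisons reach.

**Theorem 1 (Chains of four problems).** *In either model, let $X,Y\in\mathcal X$ be nonzero, with $\operatorname{rank}X<n$. Then there are $X_1,X_2,X_3\in\mathcal X$ such that*

$$X\rightsquigarrow X_1\rightsquigarrow X_2\rightsquigarrow X_3\rightsquigarrow Y .$$

*Proof sketch.* We use three kinds of problems. In the first, the flow selects a prescribed rank-deficient matrix although a much larger rank-one matrix fits the data. In the second, it selects a rank-one matrix although an arbitrarily smaller, well-conditioned rank-two matrix fits. The third has a single measurement, and the flow prefers a small rank-one matrix to $Y$.

Using the first kind, the second, and the first again leads from $X$ to an arbitrarily small rank-one matrix. The third then leads to $Y$. The full proof is in Appendix A.1. ∎

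**Corollary 2 (No regularizer).** *Let $R:\mathcal X\to[-\infty,\infty]$ be any function.*

1. *Suppose that every robustly selected matrix minimizes $R$ among the interpolants of its problem. Then $R$ equals a constant $c$ on the nonzero matrices of rank less than $n$, and $R\ge c$ on those of rank $n$.*
2. *Suppose that $R\ge0$ and that, for some $C\ge1$, every robustly selected matrix minimizes $R$ up to a factor $C$. Then $R(X)\le C^4R(Y)$ for all $X,Y$ as in Theorem 1.*
3. *In the symmetric model, fix any $W_0$ of full row rank. Every matrix selected from $W_0$ minimizes $R$ among the interpolants of its problem if and only if $R$ equals a constant $c$ on $\mathbb S^n_+\setminus\{0\}$ and $R(0)\le c$.*

Parts 1 and 2 follow by applying the hypothesis along the chain, in both directions for part 1. Part 3, in which $R$ may depend on $W_0$, is proved in Appendix A.2.

**On random initialization.** The problems in Theorem 1 do not depend on $W_0$. If $W_0$ has a density, their outcomes are almost surely deterministic. Parts 1 and 2 therefore apply even if $R$ is only required to be minimized with positive probability on each problem.

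**On rank and norms.** Part 2 excludes every finite approximation factor for every function that is homogeneous of nonzero degree and is finite and positive away from zero. Rank also fails as an approximate description: by Lemma 7, the flow can robustly select a matrix of rank $n-1$ when one of rank one interpolates.

**On regularizers of the factors.** Suppose that the limiting factors minimize a function $\widetilde R(W)$ among all parameters of zero risk. Their product then minimizes $R(X)=\inf\{\widetilde R(W):\pi(W)=X\}$. Our results apply to this $R$, so regularizing the factors gives no further information about the product.

## 4 Fixed initialization and generic measurements

The problems above are specially constructed, and a regularizer might still describe almost all problems. We now exclude this at every fixed initialization size.

Let the sensing matrices be symmetric, and consider $X=W_L\cdots W_1$ with $L\ge2$ square factors initialized at $\alpha^{1/L}I$. By [1, Theorem 1], gradient flow on the factors gives

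$$\dot X=-\sum_{j=0}^{L-1}(XX^\top)^{j/L}\,\nabla f(X)\,(X^\top X)^{(L-1-j)/L}.$$

On $\mathbb S^n_{++}$ this vector field is smooth and symmetric, and the equation becomes

$$\dot X=-K_X(\nabla f(X)),\qquad K_X(G)=\sum_{j=0}^{L-1}X^{2j/L}\,G\,X^{2(L-1-j)/L},\qquad X(0)=\alpha I.\tag{3}$$

For $L=2$, equation (3) also describes the symmetric model with $W(0)W(0)^\top=\alpha I$.

**Definition 2 (Explaining a problem).** A function $R:\mathbb S^n_{++}\to[-\infty,\infty]$ *explains* a problem if, whenever (3) converges to a positive definite interpolant, the limit minimizes $R$ among the positive definite interpolants.

The definition asks nothing of problems on which the flow behaves otherwise. The function $R$ may depend on $\alpha$, $L$ and $m$.

**Theorem 3 (Generic measurements).** *Let $L\ge2$, $\alpha>0$ and $2\le m\le d-1$. If $R$ explains Lebesgue-almost every problem with $m$ measurements, then $R$ is almost everywhere equal to a constant. If it explains every problem with $m$ measurements, then it is constant on $\mathbb S^n_{++}\setminus\{\alpha I\}$.*

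*Proof sketch.* Fix $X$ with distinct eigenvalues. Each problem with limit $X$ forces $R(X)\le R(X+tV)$ for every $V$ orthogonal to its sensing matrices, and for small $t$ of either sign. Problems whose trajectories stay diagonal in the eigenbasis of $X$ supply directions $V$ that span a hyperplane. Perturbing one such problem gives a direction outside this hyperplane.

We can then reach every nearby matrix in $d$ moves without decreasing $R$. We can also return, so $R$ is locally constant. The problems vary smoothly, which allows us to avoid a null set. The full proof is in Appendix A.3. ∎

**On the number of measurements.** For $m=1$, the function $\Phi$ in the next section is a nonconstant regularizer. For $m\ge d$, almost every problem has at most one interpolant, so every function explains it. Hence the range of $m$ cannot be enlarged.

**On random designs.** Gaussian sensing matrices with Gaussian label noise give a positive density on the space of problems. Under this distribution, only functions that are constant almost everywhere can explain the flow with probability one.

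## 5 Connection with mirror descent

The proof of Theorem 3 starts from problems on which a regularizer does exist. Define

$$\Phi(X)=\operatorname{tr}\phi(X),\qquad \phi'(\lambda)=\int_\alpha^\lambda\frac{ds}{L\,s^{2-2/L}} .$$

Then $\nabla\Phi(X)=\phi'(X)$, which vanishes only at $\alpha I$. While $X$ and $\nabla f(X)$ are diagonal, (3) is the mirror flow $\frac d{dt}\nabla\Phi(X)=-\nabla f(X)$.

The following statement is a variant of the known results for commuting measurements [2, 7, 18]. Its proof is the Bregman divergence argument of [18] in continuous time.

**Proposition 4.** *Let $\Lambda\in\mathbb S^n_{++}$ be a diagonal interpolant of a problem in which each sensing matrix is either diagonal or has zero diagonal. Suppose that $\nabla\Phi(\Lambda)$ lies in the span of the diagonal sensing matrices. Then the solution of (3) stays diagonal, does not depend on the zero-diagonal sensing matrices, and converges to $\Lambda$.*

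*Proof.* The zero-diagonal measurements have zero residual at every diagonal matrix, which gives the first two claims. Consider the Bregman divergence

$$D_\Phi(\Lambda,X)=\sum_i\int_{\Lambda_{ii}}^{X_{ii}}(s-\Lambda_{ii})\,\phi''(s)\,ds .$$

Its derivative along the flow is $-\langle\nabla f(X),X-\Lambda\rangle=-2f(X)$. It tends to infinity when a diagonal entry tends to $0$ or $\infty$. Thus the trajectory stays in a compact subset of $\mathbb S^n_{++}$, and the nonincreasing risk tends to zero.

Every limit point $\Lambda'$ is an interpolant with $\nabla\Phi(\Lambda')$ in the span of the diagonal sensing matrices. Hence $\langle\nabla\Phi(\Lambda')-\nabla\Phi(\Lambda),\Lambda'-\Lambda\rangle=0$, and strict convexity gives $\Lambda'=\Lambda$. ∎

The two flows differ off the diagonal. At a diagonal matrix with entries $\lambda_i$, the operator $K_X$ multiplies entry $(i,j)$ by $\kappa(\lambda_i,\lambda_j)$, and the Hessian of $\Phi$ multiplies it by $\phi'[\lambda_i,\lambda_j]$. For $\lambda\ne\mu$ these factors are

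$$\kappa(\lambda,\mu)=\frac{\lambda^2-\mu^2}{\lambda^{2/L}-\mu^{2/L}},\qquad \phi'[\lambda,\mu]=\frac{\phi'(\lambda)-\phi'(\mu)}{\lambda-\mu},$$

and both extend continuously to positive values at $\lambda=\mu$. If (3) were the mirror flow of $\Phi$, their product would be one. With $s=\frac12\log(\lambda/\mu)$ and $p=1-2/L$, it is

$$\kappa(\lambda,\mu)\,\phi'[\lambda,\mu]=h(s):=\frac{2\cosh(s)\sinh(ps)}{Lp\,\sinh((1-p)s)},\tag{4}$$

where $\sinh(ps)/p$ means $s$ when $p=0$.

The function $h$ is strictly increasing for $s>0$. Indeed, $q\mapsto q\coth(qs)$ increases from $1/s$ to $\coth s$ on $[0,1]$, so

$$(\log h)'(s)\ge\tanh s+\frac1s-\coth s=\frac1s-\frac1{\sinh s\cosh s}>0 .$$

Gradient flow therefore departs from mirror flow by different amounts on different pairs of eigenvalues. This supplies the last direction in the proof of Theorem 3.

## 6 Conclusion

The matrix chosen by gradient flow in matrix factorization cannot be described as the minimizer of a nontrivial data-independent function. We proved this for vanishing initialization at depth two, and for every positive multiple of the identity as initialization at every depth. Mirror descent, in contrast, has an explicit regularizer for arbitrary sensing matrices [6, 18].

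Our results are compatible with recovery guarantees for restricted classes of problems, such as [10]. Theorem 3 excludes success with probability one, but does not quantify the probability of failure. We also do not determine the regularizers that are valid when only individual entries may be observed. In the rectangular model, we obtain only a lower bound for $R$ on full-rank matrices.

# Appendix

Appendix A.1 constructs the three kinds of problems and assembles the chain. Appendix A.2 treats full-rank matrices in the symmetric model. Appendix A.3 proves the result for fixed initialization.

## A Proofs

### A.1 Proof of Theorem 1

We use two results of Łojasiewicz [13] for a polynomial $F\ge0$. Every bounded gradient trajectory of $F$ converges to a critical point. Near each zero of $F$, one has $\|\nabla F\|\ge cF^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$.

**Lemma 5 (Criterion for selection).** *Let $X$ be an interpolant, and let $W^\varepsilon$ solve (2) from $\varepsilon W_0$. Suppose that there are times $t_\varepsilon$ for which $W^\varepsilon(t_\varepsilon)$ stays bounded as $\varepsilon\to0$. Suppose also that the flow from each limit point of this family converges to some $W_*$ with $\pi(W_*)=X$. Then the problem selects $X$ from $W_0$.*

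*Proof.* Put $F=f\circ\pi$, and consider a sequence $\varepsilon\to0$ along which $W^\varepsilon(t_\varepsilon)$ converges. Take an arbitrarily small ball around the corresponding $W_*$, on which the Łojasiewicz inequality holds. A trajectory starting at $W$ has length at most $F(W)^{1-\vartheta}/(c(1-\vartheta))$ while it stays in this ball. Trajectories that start close enough to $W_*$ therefore never leave the ball, and they converge to a zero of $F$.

By continuous dependence on finite time intervals, $W^\varepsilon$ comes this close for all sufficiently small $\varepsilon$ in the sequence. Every sequence $\varepsilon\to0$ has a subsequence of this kind, which proves the claim. ∎

For a unit vector $u$, write $\Pi_u=I-uu^\top$.

**Lemma 6 (One measurement).** *Let $u,v$ be unit vectors, $\sigma>0$ and $Y\in\mathcal X$.*

1. *In the symmetric model, $\sigma uu^\top\rightsquigarrow Y$ if $\operatorname{tr}Y>\sigma$ and $Y$ is not a multiple of $uu^\top$.*
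2. *In the rectangular model, $\sigma uv^\top\rightsquigarrow Y$ if $|\sigma-u^\top Yv|<\|\Pi_uY\Pi_v\|_2$.*

*Proof.* In the first case, take $A=uu^\top+b\Pi_u$ with $b<1$. In the second, take $A=uv^\top+bu'v'^\top$ with $|b|<1$, where $(u',v')$ is a leading singular pair of $\Pi_uY\Pi_v$. The assumptions allow us to choose $b$ so that $\langle A,Y\rangle=\sigma$.

Consider the problem $(A,\sigma)$. The matrix $\widehat A$ has a simple largest eigenvalue $1$. Its unit eigenvector is $w=u$ in the first case and $w=(u;v)/\sqrt2$ in the second. Assume $w^\top W_0\neq0$, which holds almost everywhere and whenever $W_0$ has full row rank. The solution of (2) is

$$W(t)=\varepsilon e^{s(t)\widehat A}W_0,\qquad \dot s=\sigma-\varepsilon^2g(s),\qquad g(s)=\langle A,\pi(e^{s\widehat A}W_0)\rangle .$$

Let $(a_j,w_j)$ be an orthonormal eigensystem of $\widehat A$. Then $g(s)$ is a positive multiple of $\sum_ja_je^{2sa_j}\|w_j^\top W_0\|^2$, so it increases strictly to infinity.

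For small $\varepsilon$, it follows that $s(t)$ converges to the root $s_\varepsilon$ of $\varepsilon^2g(s)=\sigma$. Moreover, $s_\varepsilon\to\infty$ as $\varepsilon\to0$. Since $e^{-s}e^{s\widehat A}\to ww^\top$, the limiting product $\sigma\,\pi(e^{s_\varepsilon\widehat A}W_0)/g(s_\varepsilon)$ tends to $\sigma uu^\top$ or $\sigma uv^\top$, respectively. ∎

Below, the *condition number* of a matrix is the ratio of its largest to its smallest nonzero singular value.

**Lemma 7 (Rejecting a rank-one interpolant).** *Let $X\in\mathcal X$ have rank $1\le r<n$ and condition number at most $\chi$. Let $u,v$ be unit vectors with $u^\top X=0$ and $Xv=0$, where $u=v$ in the symmetric model. Then $X\rightsquigarrow Muv^\top$ for every $M\ge16r\chi\|X\|_2$.*

*Proof.* After scaling and changing bases, assume that $\|X\|_2=1$, that $X=\operatorname{diag}(\Lambda,0)$ with $\Lambda$ diagonal and $\chi^{-1}I\preceq\Lambda\preceq I$, and that $u,v$ are the coordinate vectors of index $r+1$.

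For a matrix $Z$, let $Z_\square$ be its leading $r\times r$ block and let $\theta=1-Z_{r+1,r+1}/M$. Consider

$$f(Z)=\tfrac12\|E\|_F^2,\qquad E=Z_\square-\theta\Lambda .$$

This has the form (1) and vanishes at both $X$ and $Muv^\top$. Set $T=2\chi\log(1/\varepsilon)$. The constants below may depend on the problem and on $W_0$, but not on $\varepsilon$ or $t$.

**Step 1: The remaining rows stay small.** We have $\nabla f=\operatorname{diag}(E,\langle E,\Lambda\rangle/M,0)$. The risk is nonincreasing, so $\|E\|_F\le2\sqrt r$ for small $\varepsilon$. The rows of index $r+1$ in the factors therefore grow at exponential rate at most $2r/M$. Their norms are $O(\varepsilon^{3/4})$ on $[0,T]$, and hence $\theta=1+O(\varepsilon^{3/2})$. Rows of higher index do not move.

**Step 2: Equations for the leading block.** We use the sum and difference of the factors, as in [19]. In the rectangular model, write the first $r$ rows of $U$ and $V$ as $P+Q$ and $P-Q$. In the symmetric model, let $P$ be the first $r$ rows of $W$ and put $Q=0$. Assume that $P(0)$ has rank $r$, which holds almost everywhere and whenever $W_0$ has full row rank.

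The symmetric and antisymmetric parts of $E$ are

$$S=PP^\top-QQ^\top-\theta\Lambda,\qquad J=QP^\top-PQ^\top .$$

In both models, (2) gives $\dot P=-SP+JQ$ and $\dot Q=SQ-JP$. Since $\langle Q,JP\rangle=\frac12\|J\|_F^2$,

$$\frac d{dt}\|Q\|_F^2\le2\lambda_{\max}(S)\,\|Q\|_F^2 .\tag{5}$$

**Step 3: The leading block converges.** Consider the maximal initial subinterval of $[0,T]$ on which

$$\|Q\|_F\le\varepsilon^{3/4},\qquad \sigma_r(P)\ge\varepsilon^{5/4}.\tag{6}$$

On this interval $P$ is bounded, because $S$ is bounded. The matrix $B=PP^\top$ satisfies $\dot B=\Gamma B+B\Gamma^\top-2B^2$, where

$$\Gamma=\theta\Lambda+QQ^\top+JQP^\top B^{-1}=\Lambda+O(\varepsilon^{1/4}).$$

Here we used $\|J\|_2\le2\|P\|_2\|Q\|_2$ and $\|P^\top B^{-1}\|_2=1/\sigma_r(P)$. Consequently, $D=B^{-1}-\Lambda^{-1}$ satisfies

$$\dot D=-\Gamma^\top D-D\Gamma+O(\varepsilon^{1/4}).$$

For small $\varepsilon$, the propagator $\Psi$ of $\dot x=-\Gamma^\top x$ obeys $\|\Psi(t,s)\|_2\le e^{-3(t-s)/(4\chi)}$. Variation of constants gives

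$$D(t)=\Psi(t,0)D(0)\Psi(t,0)^\top+O(\varepsilon^{1/4}).\tag{7}$$

For small $\varepsilon$, we have $D(0)\succeq0$ and $\|D(0)\|_2=O(\varepsilon^{-2})$. Thus (7) yields $\sigma_r(P)\ge c\varepsilon$ and $B\preceq\Lambda+O(\varepsilon^{1/4})I$. The second bound gives $\lambda_{\max}(S)\le O(\varepsilon^{1/4})$. Since $\varepsilon^{1/4}T\to0$, inequality (5) gives $\|Q\|_F=O(\varepsilon)$.

Both inequalities in (6) therefore remain strict, and the interval is all of $[0,T]$. Finally, $\|\Psi(T,0)\|_2^2\le\varepsilon^3$, so (7) gives $B(T)\to\Lambda$. Hence $W(T)$ is bounded, and each of its limit points is a stationary point with product $X$. Lemma 5 completes the proof. ∎

The next lemma rests on the greedy rank-one phase identified in [11]. The rectangular instance is the counterexample of that paper, and the symmetric instance is a $3\times3$ variant. We give a direct proof of the form that we need.

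**Lemma 8 (Rejecting a small interpolant).** *There is an absolute constant $\chi_0$ with the following property. For every $\delta>0$ and every rank-one $X\in\mathcal X$, there is a rank-two $Y\in\mathcal X$ with condition number at most $\chi_0$ such that $X\rightsquigarrow Y$ and $\|Y\|_2\le\delta\|X\|_2$. In the symmetric model, $\langle X,Y\rangle>0$. In the rectangular model, the column and row spaces of $Y$ contain those of $X$.*

*Proof.* By invariance, it suffices to construct one such pair for each $\delta$. Let $M$ be large.

In the symmetric model, observe $Z_{11}=Z_{12}=Z_{21}=1$ and $Z_{23}=Z_{32}=M$. Let $X=xx^\top$ with $x=(1,1,M)^\top$. Let $Y$ be the Gram matrix of the three vectors

$$(1,0),\qquad(1,\sqrt M),\qquad(\sqrt M,\sqrt M-1).$$

In the rectangular model, observe $Z_{11}=1$ and $Z_{12}=Z_{21}=M$, and take

$$X=\begin{pmatrix}1&M\\M&M^2\end{pmatrix},\qquad Y=\begin{pmatrix}1&M\\M&-1\end{pmatrix}.$$

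Pad all matrices with zeros. In each case, $X$ and $Y$ interpolate, $\|X\|_2\ge M^2$, and $Y/M$ converges to a rank-two matrix as $M\to\infty$. The last two assertions of the lemma also hold. It remains to show that $X$ is selected robustly for each fixed $M$.

Rows of $W$ that do not enter the measurements stay of order $\varepsilon$, so we omit them.

**Step 1: Leaving the origin.** The flow has the form $\dot W=(A_0+\Delta(W))W$, with $\Delta$ symmetric and $\|\Delta(W)\|_2=O(\|W\|_F^2)$. The matrix $A_0$ is symmetric, entrywise nonnegative and irreducible. By the Perron–Frobenius theorem, its largest eigenvalue $a_1>0$ is simple and has a positive unit eigenvector $w$. The gap $\gamma=a_1-a_2$ satisfies $0<\gamma\le2a_1$.

Assume $w^\top W_0\ne0$. Put $b=\|w^\top W\|$ and $s=\|\Pi_wW\|_F/b$. While $\|\Delta\|_2\le\eta$, we have

$$\dot b\ge\big(a_1-\eta(1+s)\big)b,\qquad \dot s\le-\gamma s+\eta(1+s)^2 .$$

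Fix $0<s_*<\min_iw_i$ and let $\bar s=\max\{s(0),s_*\}$, which does not depend on $\varepsilon$. Choose $\eta$ with $\eta(1+\bar s)^2\le\gamma s_*/8$. Then choose $\rho>0$ so that $\|\Delta\|_2\le\eta$ whenever $\|W\|_F\le\rho$.

Inside this ball, $s$ never exceeds $\bar s$, and it stays at most $s_*$ after a time bounded independently of $\varepsilon$. Also, $b$ grows at rate at least $a_1-\gamma/8>0$. The exit time $t_\varepsilon$ is therefore finite. It tends to infinity as $\varepsilon\to0$, because the growth rate of $W$ in the ball is bounded.

The product $\sigma_1(W)\sigma_2(W)$ is the norm of the second exterior power of $W$, so it grows at rate at most $a_1+a_2+2\eta$. Hence $\sigma_1\sigma_2/b^2$ decays at rate at least $\gamma/2$, from an initial value independent of $\varepsilon$.

Every limit point of $W(t_\varepsilon)$ thus has the form $xz^\top$, with $\|z\|=1$ and $\|x\|=\rho$. Since $s\le s_*$, we can choose signs so that $x$ is entrywise positive. The flow from this point is $x(t)z^\top$, where $x(t)$ solves (2) with width one.

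**Step 2: The width-one flow is bounded.** In the symmetric model,

$$\begin{aligned}
\dot x_1&=x_1(1-x_1^2)+x_2(1-x_1x_2),\\
\dot x_2&=x_1(1-x_1x_2)+x_3(M-x_2x_3),\\
\dot x_3&=x_2(M-x_2x_3).
\end{aligned}$$

The nonnegative orthant is invariant. Since the risk is nonincreasing, $x_1$, $x_1x_2$ and $x_2x_3$ are bounded. Moreover,

$$\tfrac d{dt}(x_1^2-x_2^2+x_3^2)=2x_1^2(1-x_1^2),\qquad \tfrac d{dt}(x_2^2-x_3^2)=2x_1x_2(1-x_1x_2).$$

If $x_1^2-x_2^2+x_3^2$ is sufficiently negative, then $x_2$ is large, so $x_1\le1$ and the first derivative is nonnegative. If $x_2^2-x_3^2$ is sufficiently negative, then $x_3$ is large and $x_2$ is small, so $x_1x_2\le1$ and the second derivative is nonnegative. Both quantities are therefore bounded below. This bounds $|x_2^2-x_3^2|$, which together with the bound on $x_2x_3$ bounds the trajectory.

In the rectangular model, write $x=(u_1,u_2,v_1,v_2)$. Then

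$$\dot u_1=v_1(1-u_1v_1)+v_2(M-u_1v_2),\qquad \dot u_2=v_1(M-u_2v_1),$$

and the other two equations follow by exchanging $u$ and $v$. Again the orthant is invariant, and $u_1v_1$, $u_1v_2$ and $u_2v_1$ are bounded. We have

$$\tfrac d{dt}(u_1^2-v_2^2)=\tfrac d{dt}(v_1^2-u_2^2)=2u_1v_1(1-u_1v_1).$$

The two differentiated quantities differ by a constant. They are bounded above, since otherwise $u_1v_1$ would be unbounded. When they are sufficiently negative, $v_2$ and $u_2$ are large, so $u_1v_1\le1$ and their derivative is nonnegative. They are therefore bounded, and so is the trajectory.

**Step 3: Identifying the limit.** The trajectory converges to a critical point in the nonnegative orthant. This point is not the origin, because

$$\tfrac d{dt}\langle w,x\rangle=a_1\langle w,x\rangle+O(\|x\|^3)>0$$

at small nonzero points of the orthant.

In the symmetric model, a critical point with $x_2=0$ is the origin. If $x_2>0$, then $x_2x_3=M$ and $x_1(1-x_1x_2)=0$. The equation for $\dot x_1$ excludes $x_1=0$ and then gives $x=(1,1,M)$.

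In the rectangular model, a critical point with $u_1=v_1=0$ is the origin. By symmetry, suppose that $u_1>0$. Then $u_1v_2=M$ and $v_1(1-u_1v_1)=0$. The equation for $\dot v_1$ excludes $v_1=0$, so $u_1v_1=1$ and $u_2v_1=M$.

In both cases the limiting product is $X$, and Lemma 5 applies. ∎

*Proof of Theorem 1.* Lemma 7 gives a rank-one matrix $X_1$ with $X\rightsquigarrow X_1$. Let $\bar u,\bar v$ be its singular vectors. Lemma 8 gives $X_1\rightsquigarrow X_2$, where $X_2$ has rank two, condition number at most $\chi_0$ and arbitrarily small norm. We may rotate $X_2$ by any changes of basis that fix $\bar u$ and $\bar v$.

A second application of Lemma 7 gives

$$X_2\rightsquigarrow X_3=\sigma uv^\top,\qquad \sigma=32\chi_0\|X_2\|_2,$$

for any unit vectors with $u^\top X_2=0$ and $X_2v=0$, where $u=v$ in the symmetric model. The number $\sigma$ can be made arbitrarily small. It remains to choose $u,v$ so that Lemma 6 applies.

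In the symmetric model, take $\sigma<\operatorname{tr}Y$. A unit vector $u\in\ker X_2$ is not parallel to $\bar u$, because $\langle X_1,X_2\rangle>0$. Since $n\ge3$, rotations that fix $\bar u$ move $u$ through infinitely many lines. We can therefore arrange that $Y$ is not a multiple of $uu^\top$.

In the rectangular model, the rotations allow any unit vectors $u\perp\bar u$ and $v\perp\bar v$. It suffices to find such vectors with

$$0\le u^\top Yv\le\|\Pi_uY\Pi_v\|_2,\qquad \Pi_uY\Pi_v\ne0,$$

since the condition of Lemma 6 then holds for all small $\sigma>0$.

If the restriction of $Y$ to $\bar u^\perp\times\bar v^\perp$ is nonzero, take its second singular pair. Its first singular pair then certifies both requirements. Otherwise, complete $\bar u$ and $\bar v$ to orthonormal bases in which they come first, and pick a nonzero entry $(i,j)$ of $Y$ in these bases. Take for $u$ and $v$ basis vectors with indices outside $\{1,i\}$ and $\{1,j\}$, respectively. ∎

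### A.2 Proof of part 3 of Corollary 2

Suppose that every matrix selected from $W_0$ minimizes $R$. By part 1, $R=c$ on the nonzero singular matrices and $R\ge c$ on $\mathbb S^n_{++}$.

Let $X\succ0$ and $\Sigma=W_0W_0^\top$. The positive definite matrix

$$S=\Sigma^{-1/2}\big(\Sigma^{1/2}X\Sigma^{1/2}\big)^{1/2}\Sigma^{-1/2}$$

satisfies $S\Sigma S=X$. Work in an eigenbasis of $S$, and observe the diagonal entries of $X$. Each row of $W$ obeys $\dot w_i=(X_{ii}-\|w_i\|^2)w_i$. It keeps its direction, and its squared norm converges to $X_{ii}=S_{ii}^2\Sigma_{ii}$.

The flow therefore converges to $SW_0$ for every $\varepsilon$, and $X$ is selected. The rank-one matrix with entries $\sqrt{X_{ii}X_{jj}}$ also interpolates, so $R(X)\le c$. Finally, the single observation $Z_{11}=0$ selects $0$ and has nonzero interpolants, so $R(0)\le c$.

Conversely, let $R$ have the stated form. If $0$ is not an interpolant, all interpolants have the same value of $R$. If it is, all labels vanish and $\frac d{dt}\|W\|_F^2=-4f(WW^\top)\le0$. The selected matrix can then only be $0$. ∎

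### A.3 Proof of Theorem 3

Fix $m$, $L$ and $\alpha$. Call a problem with $m$ measurements *regular* if its sensing matrices are linearly independent and (3) converges to a positive definite interpolant. Denote that limit by $\Xi(\mathcal D)$.

**Lemma 9 (Smooth dependence).** *The regular problems form an open set, on which $\Xi$ is real analytic. On a regular problem, $X(t)$ converges exponentially fast, and its derivative with respect to the problem converges to $D\Xi$.*

*Proof.* The residual vector $\xi_i=\langle A_i,X\rangle-y_i$ satisfies $\dot\xi=-H\xi$, where $H_{ij}=\langle A_i,K_X(A_j)\rangle$. At the limit $X_\infty$ of a regular problem, $H$ is positive definite.

Extend (3) holomorphically to complex symmetric matrices near $\mathbb S^n_{++}$ and to complex data, with the pairing $\operatorname{tr}(AX)$. There are $\rho,c,C>0$ such that, for $\|X-X_\infty\|_F\le\rho$ and all nearby data, the Hermitian part of $H$ is at least $cI$ and $\|\dot X\|_F\le C\|\xi\|$. Take $\rho<\lambda_{\min}(X_\infty)$, and choose $T$ with

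$$\|X(T)-X_\infty\|_F+(C/c)\|\xi(T)\|<\rho .$$

This inequality persists in a complex neighborhood of the problem. Throughout that neighborhood, the residual decays at rate $c$ after time $T$, and the solution stays in the ball. Thus $X(t)$ is holomorphic in the data and converges uniformly, at an exponential rate. The Weierstrass convergence theorem gives analyticity of the limit and convergence of the derivatives. For real data, the limit is a positive definite interpolant. ∎

Call $V\in\mathbb S^n$ *free at $X$* if there is a regular problem $\mathcal D$ such that $\Xi(\mathcal D)=X$, the derivative $D\Xi(\mathcal D)$ is surjective, and $V$ is orthogonal to all sensing matrices of $\mathcal D$.

**Lemma 10 (Free directions).** *If $X\succ0$ has distinct eigenvalues, the directions that are free at $X$ span $\mathbb S^n$.*

*Proof.* By orthogonal invariance, assume that $X=\Lambda$ is diagonal, with entries $\lambda_1>\dots>\lambda_n$. Note that $\nabla\Phi(\Lambda)\ne0$.

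**Step 1: A hyperplane of directions.** Call a problem *split* if $\Lambda$ interpolates it, $A_1=\nabla\Phi(\Lambda)$, and its $m$ sensing matrices are linearly independent, each diagonal or with zero diagonal. By Proposition 4, a split problem is regular and has limit $\Lambda$.

Every $X'$ near $\Lambda$ can be written as $O\Lambda'O^\top$, where $O$ is orthogonal and near $I$, $\Lambda'$ is diagonal, and both depend smoothly on $X'$. Given a split problem, replace $A_1$ by $\nabla\Phi(\Lambda')$, conjugate all sensing matrices by $O$, and take the labels from $X'$. This defines a smooth family of problems $\mathcal S(X')$. Proposition 4 gives $\Xi(\mathcal S(X'))=X'$, so $D\Xi$ is surjective at every split problem.

Let $V\neq0$ either have zero diagonal, or be diagonal and orthogonal to $\nabla\Phi(\Lambda)$. Then $V^\perp$ has a basis of diagonal and zero-diagonal matrices that begins with $\nabla\Phi(\Lambda)$. Since $m\le d-1$, the first $m$ basis elements define a split problem, and $V$ is free. These directions span $\nabla\Phi(\Lambda)^\perp$.

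**Step 2: Perturbing a label.** For $i<j$, write $E_{ij}=e_ie_j^\top+e_je_i^\top$. Let $V=E_{12}-E_{13}$, and take a split problem with

$$A_1=\nabla\Phi(\Lambda),\qquad A_2=\beta(E_{12}+E_{13}),\qquad \beta>0 .$$

Choose the other $m-2$ matrices from $n-1$ further independent diagonal matrices and the $E_{ij}$ other than $E_{12}$ and $E_{13}$. There are $d-3\ge m-2$ of these, and all are orthogonal to $V$.

Change the label $y_2$ from $0$ to $2\beta\tau$. For $j=2,3$, let $x_j(t)$ be the derivative of $X_{1j}(t)$ with respect to $\tau$ at $\tau=0$. The unperturbed trajectory and its gradient $\nabla f$ are diagonal and do not depend on $\beta$. At a diagonal matrix, the derivative of each matrix power acts entrywise. With $\omega=2\beta^2$, differentiating (3) therefore gives

$$\dot x_j=-b_j(t)x_j-\omega\,\kappa_j(t)\,(x_2+x_3-1),\qquad x_j(0)=0.\tag{8}$$

Here $\kappa_j(t)=\kappa(X_{11}(t),X_{jj}(t))$ and $b_j(t)=O(\|\nabla f(X(t))\|_F)$. Put $\bar\kappa_j=\kappa(\lambda_1,\lambda_j)$. By Lemma 9, both $b_j(t)$ and $\kappa_j(t)-\bar\kappa_j$ are $O(e^{-ct})$, with constants independent of $\omega$.

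Replacing $b_j$ by $0$ and $\kappa_j$ by $\bar\kappa_j$ in (8) gives the solution

$$\bar x_j(t)=\frac{\bar\kappa_j}{\bar\kappa_2+\bar\kappa_3}\Big(1-e^{-\omega(\bar\kappa_2+\bar\kappa_3)t}\Big).$$

The matrix of this constant-coefficient system is $-\omega$ times a fixed matrix with eigenvalues $0$ and $\bar\kappa_2+\bar\kappa_3$. Its propagator is thus bounded uniformly in $\omega$ and $t\ge0$. Since $\|\bar x(t)\|=O(\omega t)$, variation of constants gives, for $\omega\le1$,

$$\|x(t)-\bar x(t)\|\le C\int_0^te^{-cs}\big(\|x(s)-\bar x(s)\|+\omega(1+s)\big)\,ds .$$

Grönwall's inequality bounds the left side by $O(\omega)$, uniformly in $t$. Using Lemma 9 again,

$$\partial_\tau\Xi_{1j}=\frac{\bar\kappa_j}{\bar\kappa_2+\bar\kappa_3}+O(\omega).\tag{9}$$

**Step 3: A direction outside the hyperplane.** For $\mathcal D'$ near the split problem of Step 2, let $V(\mathcal D')$ be the projection of $V$ onto the orthogonal complement of its sensing matrices. Define the smooth function

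$$\psi(\mathcal D')=\big\langle\nabla\Phi(\Xi(\mathcal D')),\,V(\mathcal D')\big\rangle .$$

Changing a label does not change $V(\mathcal D')$. With $s_j=\frac12\log(\lambda_1/\lambda_j)$, equations (4) and (9) give

$$\partial_\tau\psi=\frac{2\big(h(s_2)-h(s_3)\big)}{\bar\kappa_2+\bar\kappa_3}+O(\omega).$$

Since $0<s_2<s_3$ and $h$ is strictly increasing, we can fix $\beta$ small enough that $D\psi\ne0$.

On the other hand, $\psi\circ\mathcal S=0$, because the first sensing matrix of $\mathcal S(X')$ is $\nabla\Phi(X')$. Since $\Xi\circ\mathcal S$ is the identity, the space of perturbations of the problem is the direct sum of the range of $D\mathcal S$ and the kernel of $D\Xi$. Thus $D\psi$ is nonzero on this kernel, which is the tangent space of the local manifold $\Xi^{-1}(\Lambda)$.

There are therefore arbitrarily close regular problems $\mathcal D'$ with $\Xi(\mathcal D')=\Lambda$ and $\psi(\mathcal D')\ne0$. Surjectivity of $D\Xi$ is an open condition. For such a problem, $V(\mathcal D')$ is free at $\Lambda$ and is not orthogonal to $\nabla\Phi(\Lambda)$. ∎

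The remaining argument composes short moves in independent directions, as in the elementary case of Chow's accessibility theorem [4].

*Proof of Theorem 3.* Let $\mathcal N$ be a Borel null set containing all problems that $R$ does not explain.

**Step 1: Smooth families outside $\mathcal N$.** Fix $X\succ0$ with distinct eigenvalues. By Lemma 10, there is a basis $V_1,\dots,V_d$ of directions that are free at $X$. Let $\mathcal D_1,\dots,\mathcal D_d$ be the corresponding problems.

The submersion theorem gives coordinates $(X',z)$ near $\mathcal D_j$ in which $\Xi(X',z)=X'$. By Fubini's theorem, for almost every $z$ the problem $(X',z)$ lies outside $\mathcal N$ for almost every $X'$. Fix such a value $z_j$, as close as needed to the coordinate of $\mathcal D_j$.

Let $V_j(X')$ be the projection of $V_j$ onto the orthogonal complement of the sensing matrices of $(X',z_j)$. These are smooth vector fields. If the $z_j$ are close enough, they form a basis at $X$.

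Define $T_{j,t}(X')=X'+tV_j(X')$. For small $t$, this is a positive definite interpolant of the problem $(X',z_j)$. Hence there is a Borel null set $\mathcal Z$ such that

$$R(X')\le R\big(T_{j,t}(X')\big)\tag{10}$$

for all $j$, all small $t$, and all $X'\notin\mathcal Z$ near $X$.

**Step 2: Local constancy.** Consider the map

$$(X',t_1,\dots,t_d)\longmapsto\big(X',\ T_{d,t_d}\circ\dots\circ T_{1,t_1}(X')\big).$$

Its derivative at $(X,0)$ is invertible. It therefore maps a neighborhood of $(X,0)$ diffeomorphically onto $\mathcal B\times\mathcal B$, for a small ball $\mathcal B$ around $X$.

Each partial composition is a submersion in $(X',t)$ near $(X,0)$, since its derivative in $X'$ is the identity at $t=0$. Preimages of null sets under submersions are null. Thus, for almost every $(X',t)$, the starting point and all intermediate points avoid $\mathcal Z$.

Applying (10) $d$ times gives $R(X')\le R(Y')$ for almost every $(X',Y')\in\mathcal B\times\mathcal B$. Exchanging the two coordinates gives equality for almost every pair. By Fubini's theorem, applied to the exceptional null set, $R$ is almost everywhere constant on $\mathcal B$.

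**Step 3: Global constancy.** The positive definite matrices with distinct eigenvalues form an open set of full measure in $\mathbb S^n_{++}$. This set is connected, being a continuous image of $SO(n)\times\{\lambda_1>\dots>\lambda_n>0\}$. The local constants agree on overlapping balls, so they have a common value $c$. This proves the first claim.

Now suppose that $R$ explains every problem with $m$ measurements. We can take $\mathcal N$ and $\mathcal Z$ to be empty, so $R=c$ at every matrix with distinct eigenvalues.

For any $X\succ0$, repeat the measurement $\nabla\Phi(X)$ $m$ times, with labels taken from $X$. Proposition 4, in an eigenbasis of $X$, shows that the flow converges to $X$. Consequently,

$$R(X)\le R(Y)\quad\text{whenever } Y\succ0\text{ and }\langle\nabla\Phi(X),Y-X\rangle=0.\tag{11}$$

If $X\ne\alpha I$, then $\nabla\Phi(X)\neq0$, and both sets

$$\{Y:\langle\nabla\Phi(X),Y-X\rangle=0\},\qquad\{Y:\langle\nabla\Phi(Y),X-Y\rangle=0\}$$

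are smooth hypersurfaces near $X$. Symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two. Each hypersurface therefore contains a positive definite matrix with distinct eigenvalues. By (11), the first gives $R(X)\le c$ and the second gives $c\le R(X)$. ∎
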